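# Gain Limits of Finite-Window Local Voltage Control in Linearized Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-incremental volt/var control uses one voltage sample and is guaranteed to converge only when the loop gain is below 1. Pseudo-gradient control averages the outputs of the control function over the entire past, and can be tuned to any loop gain. We study how much gain is possible when the average covers only the last $m$ samples. For linearized radial networks, we give a positive unimodal window that converges for all non-increasing, slope-bounded control functions up to a gain of $(2/\pi^2+o(1))m^2$. We then prove that $2/\pi^2$ is the best constant among windows whose total variation is at most a fixed multiple of their height, a class that includes all nonnegative unimodal windows. This is half of the known limit for linear control functions. For unrestricted real weights, we prove that the constant stays strictly below the linear value $4/\pi^2$. Both impossibility results use a single bus and a control function without reactive power limits.

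## I. Notation

| | |
|---|---|
| $v_i,\ q_i$ | voltage magnitude and reactive power injection at bus $i$ |
| $X$ | reactance matrix |
| $f_i,\ \alpha_i$ | control function and its slope bound, $A:=\mathrm{diag}(\alpha_i)$ |
| $g$ | loop gain $\lambda_{\max}(AX)$ |
| $h$ | window $(h_1,\dots,h_m)$, with $H(z):=\sum_k h_kz^k$ |
| $P,\ p_k$ | $P(z):=1+gH(z)=\sum_{k\ge0}p_kz^k$ |
| $x^+$ | $\max\{x,0\}$ |

Power series act on sequences by convolution, so $z$ is the unit delay.

## II. Introduction

An inverter under local volt/var control sets its reactive power from its own voltage measurements. Steep control functions regulate voltage well, but they can make the feeder oscillate. For the non-incremental rule, which responds to the latest sample alone, Farivar, Chen and Low [2] proved convergence when $g<1$. Zhou, Farivar and Chen [1] removed this restriction with the pseudo-gradient rule; see also [3]. Their rule is a geometric average of all past outputs of the control function. Later accelerated rules [4], [5] are also recursive.

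We ask how far the restriction can be relaxed if each sample is discarded after $m$ steps. For linear control functions the answer is known from delayed feedback control. Dmitrishin and Khamitova [6] showed that the supremum of the gain over all windows is
$$\cot^2\frac{\pi}{2(m+1)}\sim\frac{4m^2}{\pi^2}.$$
We know of no smaller bound for the nonlinear control functions of [1]. We show that these functions cost a constant factor for every window, and asymptotically a factor of exactly two among windows of bounded relative variation.

The convergence proof combines Fejér's extremal trigonometric polynomial [7] with a classical stability multiplier [8]. Van Scoy and Lessard [9] use the same multiplier for a momentum method. Its rate falls short of the rate for quadratics by an analogous factor of two in the condition number, and they leave lower bounds open.

Our main contribution is the converse. Multiplier tests are known to be exact when the nonlinearity may act in arbitrarily high dimension [10], but control functions are scalar. The scalar counterexamples in [11], [12] treat a particular filter or a phase condition at one frequency. We instead build a control function along a growing trajectory, in the spirit of a resisting oracle [13].

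Section III sets up the model. Section IV gives the convergent window and Section V proves the limits. Section VI compares some windows, and Section VII concludes.

## III. System Model

### A. Power flow model

As in [1], [2], we use the linearized branch flow model of a radial network,
$$v=Xq+\tilde v.$$
The vector $\tilde v$ is constant. The entry $X_{ij}$ is the total reactance of the lines shared by the paths from the substation to $i$ and to $j$. The matrix $X$ is positive definite [2].

### B. Local volt/var control

Call $f_i:\mathbb R\to\mathbb R$ *admissible* if it is non-increasing and $\alpha_i$-Lipschitz, with $\alpha_i>0$. Reactive power limits, if any, are built into $f_i$. An example is the *standard curve*, which vanishes on a deadband of width $\delta>0$ centred at $v^{\rm nom}$ and has slope $-\alpha_i$ outside it until a limit is reached.

An equilibrium satisfies $q^*=f(v^*)$ and $v^*=Xq^*+\tilde v$. There is exactly one, because these equations say that $v^*$ minimizes the strongly convex function
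$$\tfrac12(v-\tilde v)^TX^{-1}(v-\tilde v)-\sum_i\int_0^{v_i}f_i .$$

The non-incremental rule is $q(t)=f(v(t-1))$, and the convergence condition C1 of [1] is $g<1$. The pseudo-gradient rule with stepsize $\gamma\le1$ is $q(t)=(1-\gamma)q(t-1)+\gamma f(v(t-1))$. It gives weight $\gamma(1-\gamma)^{k-1}$ to $f(v(t-k))$.

### C. Finite-window control

A *window* is a vector $h\in\mathbb R^m$ with $\sum_kh_k=1$. It defines the system
$$D_h:\qquad q(t)=\sum_{k=1}^m h_kf(v(t-k)),\qquad v(t)=Xq(t)+\tilde v,\qquad t\ge1 .$$
We say that $D_h$ *converges* if it tends to the equilibrium for all stored samples $v(1-m),\dots,v(0)$.

**Definition 1.** The *gain limit* $g^*(h)$ is the supremum of those $g$ for which $D_h$ converges on every radial network, for every $\tilde v$ and all admissible functions with $\lambda_{\max}(AX)\le g$.

**Definition 2.** With $h_0=h_{m+1}=0$, the *relative variation* of $h$ is $\sum_{k=0}^m|h_{k+1}-h_k|/\max_k|h_k|$.

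Every nonnegative unimodal window has relative variation 2. Rectangular, triangular and truncated geometric windows are examples.

## IV. A Window with Quadratic Gain

Let $\vartheta=\pi/(m+2)$, and let $\rho_k=\rho_{-k}$ be the autocorrelation of $(\sin j\vartheta)_{j=1}^{m+1}$, normalized so that $\rho_0=1$. Then $\rho_k=0$ for $k>m$, and $\sum_{k\in\mathbb Z}\rho_kz^k\ge0$ on $|z|=1$. Direct summation gives
$$(m+2)\rho_k=(m+2-k)\cos k\vartheta+\cot\vartheta\,\sin k\vartheta,\qquad 0\le k\le m+1 .$$
In particular $\rho_1=\cos\vartheta$. Define
$$h_k=\frac{\rho_k-\rho_{k+1}}{\rho_1}\quad(1\le k\le m),\qquad g_m=\frac{\cos\vartheta}{1-\cos\vartheta}\sim\frac{2m^2}{\pi^2}.\tag{1}$$

**Theorem 1.** The window (1) is positive and unimodal. With this window and admissible control functions, $D_h$ converges whenever $\lambda_{\max}(AX)<g_m$.

*Proof.* The weights sum to 1. By the formula for $\rho_k$, they are a common positive multiple of the values of
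$$(\pi-x)\sin x+\tfrac\vartheta2\tan\tfrac\vartheta2\,\cos x$$
at $x=(k+\frac12)\vartheta$. This function is positive on $[0,\pi-\vartheta/2)$. Its derivative decreases on $[0,\pi/2]$ and is negative on $[\pi/2,\pi)$, so it is unimodal.

Next, $1+g_mH=(1-\rho_1)^{-1}\sum_{k\ge0}(\rho_k-\rho_{k+1})z^k$. Comparing coefficients on $|z|=1$ gives
$$2\,\mathrm{Re}\,[(1-z)(1+g_mH)]=\frac{|1-z|^2}{1-\rho_1}\sum_{k\in\mathbb Z}\rho_kz^k\ge0 .$$
Let $B=A^{1/2}XA^{1/2}$ and $c=\frac12(1-\lambda_{\max}(B)/g_m)>0$. Since $\mathrm{Re}(1-z)=\frac12|1-z|^2$, every eigenvalue $\lambda$ of $B$ satisfies
$$\mathrm{Re}\,[(1-z)(1+\lambda H)]\ge c\,|1-z|^2 .\tag{2}$$

Put $y=A^{1/2}(v-v^*)$ and $u=-A^{-1/2}(f(v)-q^*)$. Then $u_i=\varphi_i(y_i)$, where $\varphi_i(0)=0$ and $0\le\varphi_i'\le1$ almost everywhere. Set $u(t)=0$ for $t\le-m$, and let $w=-(I+HB)u$. For $t\ge1$ we have $w(t)=y(t)-u(t)$. Applying Parseval's identity and (2) to $u$ truncated after time $T$ gives
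$$c\sum_{t\le T}\|u(t)-u(t-1)\|^2\le-\sum_{t\le T}u(t)^T\big(w(t)-w(t-1)\big).\tag{3}$$

The function $\Psi(y)=\sum_i\int_0^{y_i}\varphi_i(1-\varphi_i')$ is nonnegative. By monotonicity of $\varphi_i$, for $t\ge2$,
$$\Psi(y(t))-\Psi(y(t-1))\le u(t)^T\big(w(t)-w(t-1)\big).$$
The right side of (3) is therefore bounded above uniformly in $T$, and so $u(t)-u(t-1)\to0$. As $y=-HBu$ for $t\ge1$ and $H(1)=1$, it follows that $y+Bu\to0$. Finally,
$$\|u\|^2\le u^Ty\le u^T(y+Bu).$$
Hence $u\to0$ and $q\to q^*$. ∎

*Remarks:* For $m=1$ the theorem recovers C1. For every $m$, the injection is a convex combination of values of $f$, so it respects the reactive power limits without a projection.

## V. Limits of Finite-Window Control

Call a pair $(h,g)$, with $g>0$, *safe* if $D_h$ converges on every network with one controlled bus, for every admissible function with loop gain at most $g$. The pair is safe whenever $g<g^*(h)$.

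We first show that, for the windows considered, a safe pair with large gain must have $p_k\approx Rk$ on an initial range of $k$, with $R>2$. We then destabilize any such sequence.

### A. What linear control functions force

**Lemma 1.** If $(h,g)$ is safe, then $P$ takes no value in $(-\infty,0]$ on $|z|\le1$. Moreover, for every even integer $L>m$ and every $0\le r<1$,
$$(1+r^{L-m})P(r)\ge\frac{(1+r)^2}{4\,\Pi(\pi/L)}\,P(1),\qquad \Pi(\theta):=r+\frac{(1-r)^2}{4\sin^2(\theta/2)} .\tag{4}$$

*Proof.* Suppose $P(z_0)=-c\le0$ with $|z_0|\le1$. A linear control function with loop gain $g/(1+c)$ then admits the trajectory $v(t)-v^*=\mathrm{Re}\,z_0^{-t}$, which does not tend to zero. This proves the first claim.

Thus $\phi(\theta)=\arg P(e^{\mathrm i\theta})\in(-\pi,\pi)$ is continuous, and $\phi(0)=\phi(\pi)=0$. The polynomial $W(z)=P(z)+z^LP(1/z)$ has degree $L$, and
$$W(e^{\mathrm i\theta})=2e^{\mathrm iL\theta/2}\,|P(e^{\mathrm i\theta})|\cos\big(L\theta/2-\phi(\theta)\big).$$
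For $j=1,\dots,L/2$, choose $\theta_j\in(0,\pi)$ with $L\theta_j/2-\phi(\theta_j)=(j-\frac12)\pi$. The points $e^{\pm\mathrm i\theta_j}$ are all the zeros of $W$, and $\theta_j<(2j+1)\pi/L$.

Since $\Pi(\theta)=|r-e^{\mathrm i\theta}|^2/|1-e^{\mathrm i\theta}|^2$ decreases on $(0,\pi]$,
$$\frac{W(r)}{2P(1)}=\prod_{j=1}^{L/2}\Pi(\theta_j)\ge\frac{\Pi(\pi)}{\Pi(\pi/L)}\prod_{j=1}^{L/2}\Pi\Big(\frac{(2j-1)\pi}{L}\Big)=\frac{\Pi(\pi)}{\Pi(\pi/L)}\cdot\frac{1+r^L}{2}.$$
The maximum principle gives $|z^mP(1/z)|\le|P(z)|$ in the disc, so $W(r)\le(1+r^{L-m})P(r)$. Together with $\Pi(\pi)=(1+r)^2/4$, this proves (4). ∎

For a safe pair, $Q=\sqrt P=1+\sum_{k\ge1}\xi_kz^k$ has positive real part. Hence $d\mu=\mathrm{Re}\,Q(e^{\mathrm i\theta})\,d\theta/2\pi$ is an even probability measure on $[-\pi,\pi]$, and $\xi_k=2\int\cos k\theta\,d\mu$. In particular $|\xi_k|\le2$, and squaring $Q$ gives
$$|p_k|\le4k\qquad(k\ge1).\tag{5}$$

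**Lemma 2.** Consider a sequence of safe pairs with $m\to\infty$ and $g/m^2\to\Gamma>2/\pi^2$. Suppose that either

(a) the relative variations are bounded by a constant $b$, or

(b) $\Gamma=4/\pi^2$.

Then, along a subsequence, there are a constant $R\in(2,4]$ and scales $N\to\infty$ such that
$$p_k\ge\frac{k+1}4\quad(0\le k\le N),\qquad \max_{k\le MN}|p_k-Rk|=o(N)\quad\text{for each fixed }M.\tag{6}$$

*Proof.* Rescale $\mu$ by $\omega=m\theta$, and pass to a subsequence on which the rescaled measures converge vaguely to a measure $\nu$. Put $R=4\nu(\mathbb R)^2\le4$. For $s>0$, the Poisson formula for $Q$ gives
$$m^{-2}P(e^{-s/m})\to F(s):=\Big(\int\frac{2s}{s^2+\omega^2}\,d\nu\Big)^2 .\tag{7}$$
Indeed, the rescaled Poisson kernels converge locally uniformly and, for fixed $s$, are $O(1/(1+\omega^2))$.

Take $r=e^{-s/m}$ and $L/m\to a>1$ in (4). In the limit,
$$(1+e^{-(a-1)s})F(s)\ge\frac{\Gamma}{1+a^2s^2/\pi^2}.$$
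Multiply by $s^2$, let $s\to\infty$, and then let $a\downarrow1$. This yields $R\ge\pi^2\Gamma>2$.

It follows that $\nu(\mathbb R)>0.7$. So for some fixed $M$, we eventually have $\mu(|\theta|\le M/m)>0.7$. For any $N=o(m)$ and $1\le k\le N$, this gives $\xi_k\ge2(0.7-0.3-o(1))\ge\frac12$. Squaring $Q$ proves the first part of (6).

In case (b) we have $R=4$ and $\nu(\mathbb R)=1$. The same argument gives $\xi_k\to2$ uniformly on any range $1\le k\le o(m)$. Thus (6) holds with $N=\lceil\sqrt m\rceil$.

In case (a), summation by parts and (5) give $|P(e^{\mathrm i\theta})|\le1+2\pi bm/|\theta|$. We also use Kolmogorov's bound
$$|\{\theta:|P(e^{\mathrm i\theta})|>\ell\}|\le4\pi\ell^{-1/2}.$$
It holds because $\mathrm{Re}\,[Q/(Q+\sqrt\ell)]$ is nonnegative, is at least $\frac12$ on this set, and has mean $1/(1+\sqrt\ell)$. Integrating over $\ell\le1+2\pi bm^2/M$ gives
$$\frac1m\int_{M/m<|\theta|\le\pi}|P|\,d\theta=O\big(\sqrt{b/M}+1/m\big).$$
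Now write $p_k/m=(2\pi m)^{-1}\int Pe^{-\mathrm ik\theta}d\theta$. Since $|P|=O(m^2)$, the range $|\theta|\le M/m$ contributes an $O(M^2)$-Lipschitz function of $k/m$. The piecewise linear functions $k/m\mapsto p_k/m$ are therefore asymptotically equicontinuous. They are also uniformly bounded and supported in $[0,2]$.

By (7), each of their uniform limit points has Laplace transform $F$. But $F$ is the Laplace transform of
$$\bar p(\tau)=\int_0^\tau\xi(x)\xi(\tau-x)\,dx,\qquad \xi(x):=2\int\cos\omega x\,d\nu .$$
Hence $\Delta:=\max_k|p_k-m\bar p(k/m)|=o(m)$. By continuity of $\xi$, we have $\bar p(\tau)=R\tau+o(\tau)$ as $\tau\to0$. Any $N\to\infty$ with $\Delta=o(N)$ and $N=o(m)$ now gives (6). ∎

### B. A destabilizing control function

Take one bus with reactance $x$ and $\tilde v=v^{\rm nom}$. Let $y=v-v^{\rm nom}$, $f(v)=-\alpha\varphi(y)$ and $g=\alpha x$. Disturb the equilibrium for one sample, so that $y(0)=1$ and $y(t)=0$ for $t<0$. Then $D_h$ reads
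$$y(t)=-\sum_{k\ge1}p_k\,\varphi(y(t-k)),\qquad t\ge1.\tag{8}$$

We make $\varphi$ steep for $y>0$ and nearly flat for $y<0$. The voltage then moves like a ball bouncing off a wall at $y=0$. If it arrives with speed $V$ and overshoots by a full step, it leaves with speed at least about $(R-1)V$. Each excursion reaches voltages not visited before. There we may still alter $\varphi$, and we use that freedom to time the next overshoot.

**Lemma 3.** Let a sequence of polynomials with $p_0=1$ satisfy (5) and (6), where $R\in(2,4]$ and $N\to\infty$. For each sufficiently late member there is a function $\varphi$ for which the solution of (8) is unbounded. It is strictly increasing, 1-Lipschitz, differentiable away from 0, and has $\varphi(0)=0$.

*Proof.* Fix $K\ge1$ and $c>0$ with $e^{4c}(K+2)\le KR/2$. Let $\beta=4/(R+2)\in[\frac23,1)$, so that $\beta R/2=2-\beta$. Fix a $C^1$ function $\chi$ that is positive on $(\beta,2-\beta)$, vanishes elsewhere, and has $|\chi'|\le1$.

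Implied constants depend only on $R$ and these choices. We take $\epsilon>0$ small, and then a sufficiently late member of the sequence, with $N\ge\epsilon^{-2}$.

*Step 1: the response on the flat side.* Let $\sigma=(2-2\cos\frac1N)/R\le1/(RN^2)$ and $G=P/(1+\sigma P)=\sum_k G_kz^k$. We claim that
$$|G_k-RN\sin(k/N)|\le\epsilon^2Ne^{ck/N}\quad(k\ge0),\qquad G_k>0\quad(0\le k\le N).\tag{9}$$

For $P^0=Rz/(1-z)^2$, the series $G^0=P^0/(1+\sigma P^0)$ has coefficients $R\sin(k/N)/\sin(1/N)$. With $D=P-P^0$ and $S=1-\sigma G^0$,
$$G-G^0=DS^2(1+\sigma DS)^{-1}.$$
Weight the $k$th coefficient of each series by $e^{-ck/N}$. In the weighted norms, (5) and (6) give $\|D\|_\infty=o(N)$ and $\|D\|_1=o(N^2)$, while $\|S\|_1=O(1)$. A Neumann series gives $\|G-G^0\|_\infty=o(N)$, which proves the first claim.

That claim implies positivity for $N/8<k\le N$. For $k\le N/8$, use $(1+\sigma)G_k=p_k-\sigma\sum_{j=1}^kp_jG_{k-j}$. If $0<G_j\le8(j+1)$ for all $j<k$, the subtracted term has modulus at most $32\sigma k^3\le k/4$. By (5) and (6), $0<G_k\le8(k+1)$ follows. Induction proves (9).

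*Step 2: the family of functions.* Let $\psi$ be a $C^1$ function that vanishes on $[0,\infty)$ and has $|\psi'|\le\epsilon$. Set $\varphi(y)=y$ for $y>0$. For $y\le0$, define $\varphi$ by
$$\varphi(y)=\sigma(w+\psi(w)),\qquad y=w+\sigma(w+\psi(w)).\tag{10}$$
Every such $\varphi$ has the regularity stated in the lemma.

Along (8), put $u=\varphi(y)$, $w=-Pu$ and $d=u-\sigma w$. Then $w=-Gd$ and $d(0)=1+\sigma$. For $t\ge1$,
$$w(t)=y(t)-u(t)\le0,\qquad d(t)=y(t)^++\sigma\psi(w(t)).$$
Call $t\ge1$ a *contact* if $y(t)>0$. At a contact, $w(t)=0$. Define
$$Z(t)=R\sum_{\tau\le t}e^{-\mathrm i\tau/N}d(\tau),\qquad E(t)=\sum_{\tau\le t}e^{c(t-\tau)/N}|d(\tau)| .$$
By (9),
$$\big|w(t)+N\,\mathrm{Im}\,(e^{\mathrm it/N}Z(t))\big|\le\epsilon^2NE(t).\tag{11}$$

Call $t_0$ a *checkpoint of speed* $V>0$ if:

1. $Z(t_0)=Ve^{-\mathrm is/N}$ for some real $s$ with $N/4\le t_0-s\le N/2$;
2. $E(t_0)\le KV$;
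3. $w(t)\ge-\beta NV$ for all $t\le t_0$, and $\psi=0$ on $(-\infty,-\beta NV]$.

Start with $\psi=0$. By (9), $w(t)=-(1+\sigma)G_t$ for $0\le t\le N$, with no contacts. So $\lfloor N/3\rfloor$ is a checkpoint with $s=0$ and $V=R(1+\sigma)$.

Given a checkpoint of speed $V$, we will alter $\psi$ only below $-\beta NV$, which leaves the past unchanged. The result will be a later checkpoint of speed at least $RV/2$.

*Step 3: the next excursion.* For $a\in[0,\epsilon]$, let
$$\psi_a(w)=\psi(w)-aNV\chi\big(-w/(NV)\big).$$
Then $|\psi_a'|\le\epsilon$ and $|\psi_a|\le2\epsilon NV$. Let $w_a$ be the continuation after $t_0$ obtained by using (10), with $\psi_a$, for both signs of $y$. It agrees with the true trajectory before the first time at which $w_a>0$. That time is a contact, with $y=(1+\sigma)w_a$.

On $t_0<t\le s+4N$, the terms $|\sigma\psi_a|$ sum to at most $4\epsilon V$. Along the continuation, therefore, $Z(t)=Ve^{-\mathrm is/N}+O(\epsilon V)$ and $E(t)=O(V)$. By (11),
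$$w_a(t)=-NV\big[\sin\tfrac{t-s}N+O(\epsilon)\big].\tag{12}$$
Consequently, the first time $T(a)>t_0$ with $w_a>0$ lies in $J=\{t:|t-s-\pi N|\le C\epsilon N\}$, for a constant $C$.

The increment of $-N\,\mathrm{Im}(e^{\mathrm it/N}Z(t))$ from $t$ to $t+1$ equals $-N\,\mathrm{Im}[(e^{\mathrm i/N}-1)e^{\mathrm it/N}Z(t)]$. On $J$ this is $V(1+O(\epsilon))$. Hence, for $t\le t'$ in $J$,
$$w_a(t')-w_a(t)=V(t'-t)(1+O(\epsilon))+O(\epsilon^2NV).\tag{13}$$

Differentiating $w_a=-Gd$ with respect to $a$ gives
$$\partial_aw_a(t)=\sigma\sum_{t_0<\tau\le t}G_{t-\tau}\Big[NV\chi\Big(\frac{-w_a(\tau)}{NV}\Big)-\psi_a'(w_a(\tau))\,\partial_aw_a(\tau)\Big].$$
Since $\sigma\sum_{k\le4N}|G_k|=O(1)$, we first obtain $\partial_aw_a=O(NV)$. The terms containing $\psi_a'$ then contribute $O(\epsilon NV)$. By (9) and (12), the remaining terms form a Riemann sum, up to an error of the same order. As $\chi(\sin x)=0$ on $[0,\frac12]$, for $t\in J$ we get
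$$\partial_aw_a(t)=NV(I+O(\epsilon)),\qquad I:=\int_0^\pi\chi(\sin x)\sin x\,dx>0 .\tag{14}$$

*Step 4: choosing a full overshoot.* Let $\Omega=\sup_aw_a(T(a))$. We claim that $\Omega\ge V(1-O(\epsilon))$, and may assume that $\Omega\le V$.

By (14), $T(a)$ is non-increasing in $a$, and
$$w_\epsilon(T(0))\le\Omega+\epsilon NV(I+O(\epsilon)).$$
Since $w_\epsilon(T(\epsilon))>0$, (13) shows that the number of values taken by $T(a)$ is at most
$$T(0)-T(\epsilon)+1\le\epsilon N(I+O(\epsilon)).$$
On each set $\{a:T(a)=t\}$ we have $0<w_a(t)\le\Omega$. By (14), that set has diameter at most $\Omega/[NV(I-O(\epsilon))]$. These sets cover $[0,\epsilon]$, which proves the claim.

Choose $a$ with $w_a(T(a))\ge V(1-O(\epsilon))$, replace $\psi$ by $\psi_a$, and write $T=T(a)$. The true trajectory then has $y(T)\ge V(1-O(\epsilon))$.

*Step 5: the rebound.* Let $t_1=T+\lfloor N/3\rfloor\le s+4N$. The estimate leading to (12) still applies to the part of $d$ that excludes the new contacts. So, for $T\le t\le t_1$,
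$$w(t)=NV\big[\sin\tfrac{t-T}N+O(\epsilon)\big]-\sum_{T\le\tau\le t}G_{t-\tau}\,y(\tau)^+ .\tag{15}$$
Every term of the sum is nonnegative by (9). Keeping only $\tau=T$ gives
$$w(t)\le NV\big[(1-R)\sin\tfrac{t-T}N+O(\epsilon)\big].$$
All contacts in $[T,t_1]$ therefore occur within $O(\epsilon N)$ of $T$.

Let $U=\sum_{T\le\tau\le t_1}y(\tau)^+$, so that $U\ge V(1-O(\epsilon))$. Then
$$Z(t_1)=-e^{-\mathrm is/N}\big(RU-V+O(\epsilon U)\big)=V'e^{-\mathrm is'/N},$$
where $s'=s+\pi N+O(\epsilon N)$. Because $R-1>R/2$, for small $\epsilon$,
$$V'=RU-V+O(\epsilon U)\ge\tfrac R2\max\{U,V\}.$$

We verify that $t_1$ is a checkpoint of speed $V'$.

- Condition 1 holds because $t_1-s'=N/3+O(\epsilon N)$.
- Condition 2 holds because $E(t_1)\le e^{4c}(KV+4\epsilon V+U)\le KV'$.
- For condition 3, note that $\beta V'\ge(2-\beta)V$. This covers the support of the new $\psi$ and, by (12), all times before $T$. On $[T,t_1]$, (9) and (15) give
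$$w(t)\ge-N(RU-V)\sin\tfrac{t-T}{N}-O(\epsilon NU)\ge-NV'\big(\tfrac13+O(\epsilon)\big)\ge-\beta NV'.$$

All constants are independent of the checkpoint, so the construction can be repeated indefinitely. The alterations occupy disjoint open intervals tending to $-\infty$. They define a single $C^1$ function $\psi$ with $|\psi'|\le\epsilon$. The speeds tend to infinity, and so do the contact values $y(T)$. ∎

### C. The gain limit

**Theorem 2.**

(a) For every fixed $b\ge2$, the supremum of $g^*(h)$ over windows of length $m$ and relative variation at most $b$ is $(2/\pi^2+o(1))m^2$ as $m\to\infty$.

(b) There is an absolute constant $\eta_0>0$ such that, for all sufficiently large $m$, every real window of length $m$ has $g^*(h)\le(4/\pi^2-\eta_0)m^2$.

Both upper bounds already hold on one bus, with control functions that have no reactive power limits.

*Proof.* The window (1) has relative variation 2, so Theorem 1 gives the lower bound in (a).

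A pair remains safe when $g$ is decreased. If the one-bus upper bound in (a) failed, there would be safe pairs of relative variation at most $b$ with $g/m^2\to\Gamma>2/\pi^2$. If that in (b) failed, there would be safe pairs with $g/m^2\to4/\pi^2$. In either case Lemmas 2 and 3 produce an admissible function and an unbounded trajectory for one of these pairs, a contradiction. ∎

*Remarks:* The functions in Lemmas 1 and 3 satisfy assumptions A1 and A2 of [1], with deadband width zero. Replacing $\varphi(y)$ by $a\varphi(y/a)$ scales the trajectory of Lemma 3 by $a$. So if finite limits are imposed, an arbitrarily small disturbance still drives a suitably scaled control function into saturation.

## VI. Comparative Study of Windows

### A. Analytical comparison

Truncating the pseudo-gradient average cannot give quadratic gain.

**Proposition 1.** If $h_1\ge h_2\ge\dots\ge h_m$, then $g^*(h)\le4m$.

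*Proof.* Such a window has $h_1\ge1/m$, and (5) gives $gh_1\le4$ for every safe pair. ∎

For a given window, the next test exhibits oscillations under the standard curve, with its deadband and limits.

**Proposition 2.** Fix $T\ge2$ and let $\Sigma_j=\sum_{k\equiv j\ (\mathrm{mod}\ T)}p_k$. Suppose $\Sigma_0\le\Sigma_j$ for all $j$. Then, for some $\tilde v$, one bus with the standard curve and loop gain $g$ has a nonconstant trajectory of period $T$.

*Proof.* Let $\bar v=v^{\rm nom}+\delta/2$ and $\tilde v=\bar v+a\Sigma_0$, with $a>0$. Suppose the control function outputs $-\alpha a$ at multiples of $T$ and zero at other times. The resulting voltage is $\bar v+a$ at multiples of $T$, and $\bar v-a(\Sigma_t-\Sigma_0)$ at other times $t$. For small $a$, the former lies on the sloped segment and the latter in the deadband. These voltages reproduce the assumed outputs. ∎

### B. Numerical examples

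With $T=m+1$, Proposition 2 shows that the rectangular window can oscillate once $g\ge m$. Table I compares this value with Theorem 1 and with the linear limit.

**Table I. Loop gains for windows of length $m$.**

| $m$ | 1 | 2 | 3 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| Rectangular window can oscillate at | 1 | 2 | 3 | 5 | 10 | 20 |
| Window (1) converges below | 1 | 2.41 | 4.24 | 9.10 | 28.3 | 97.2 |
| Limit for linear functions [6] | 1 | 3 | 5.83 | 13.9 | 48.4 | 178 |

Designing for linear functions can mislead even when $m=3$. The extremal window of [6] is then proportional to $(3\sqrt2,4,\sqrt2)$. By Proposition 2, it has a period-three orbit under the standard curve as soon as $g\ge1/(h_2-h_3)\approx3.73$. The window (1), approximately $(0.447,0.382,0.171)$, converges for all admissible functions when $g<2+\sqrt5\approx4.24$.

## VII. Conclusion

In the linearized model, among windows of bounded relative variation, $(\pi/\sqrt2+o(1))\sqrt g$ samples are necessary and sufficient for convergence with all admissible control functions at loop gain $g$. This is $\sqrt2$ times the number that linear analysis suggests. For unrestricted windows, we have shown only that the leading constant of the gain limit is at least $2/\pi^2$ and strictly below $4/\pi^2$. Whether rapidly oscillating weights can exceed $2/\pi^2$ remains open.
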